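# Covering and Packing Hyperbolic Space at a Cost Independent of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds in hyperbolic space rest on covering numbers, which are usually estimated by ratios of volumes. The covering and packing densities of the space measure the loss in such estimates. In dimension $d$, curvature $-\kappa$ and radius $\epsilon$, the standard bounds on these densities deteriorate with $\sqrt\kappa\,d\,\epsilon$. We remove this deterioration. With density defined through isometry-invariant random configurations, we prove that for all $d\ge2$ and $\kappa,\epsilon>0$ the optimal covering density lies between $(d+1)/e^3$ and $Cd\ln d$, where $C$ is an absolute constant. These are the orders of the classical Euclidean bounds of Coxeter–Few–Rogers and Rogers. We also prove that the optimal packing density is at least a positive constant depending only on $d$ and, for large $d$, at least $d^{-d/2}e^{-\sqrt\kappa\epsilon}$.

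## 1 Introduction

Hyperbolic spaces are used to represent hierarchical data because their volume grows exponentially. Alvarado, Löbel and Petrache [1] studied the statistical price of this growth. They estimated covering numbers in the space $M^d_\kappa$ of curvature $-\kappa$ by ratios of volumes, and argued that curvature and dimension act together through the product $\sqrt\kappa\,d$. The passage from volumes to numbers of balls raises a classical question: how economically can equal balls cover or pack the space? Raising the dimension makes both tasks harder. Does raising $\kappa$ do the same?

In $\mathbb R^d$, the optimal covering density is at least of order $d$ [9] and at most of order $d\ln d$ [11, 18]. The upper bound also holds on spheres, for every radius [5]. In hyperbolic space the boundary of a region is never negligible, so we follow Bowen and Radin [7] and define density using invariant random configurations. Rogers's argument then gives covering density $O(d\ln d+\sqrt\kappa\,d\,\epsilon)$, as we recall in Lemma 3.2.

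For packings, Cohn and Zhao [8] proved an upper bound exponentially small in $d$. The best high-dimensional lower bound known to us is due to Gil Fernández, Kim, Liu and Pikhurko [12]. With $r=\sqrt\kappa\epsilon$, it gains a factor of order $d(r+\ln d)$ over the elementary volume bound, which is at most $e^{-(d-1)r}$. Thus the product $\sqrt\kappa\,d$ appears in both problems. Regular tilings do better when $d=2$, but we know of no earlier construction for general $d$ whose density is controlled uniformly in $r$.

Our contributions are the following.

- We determine the optimal invariant covering density up to a factor $O(\ln d)$, for every dimension, curvature and radius (Theorem 3.1). Improving the order of either bound uniformly in the radius would also improve the Euclidean bound.
- We show that the optimal invariant packing density stays bounded away from zero as $\kappa\to\infty$ with $d$ fixed. For large $d$ we also give an explicit bound, which improves [12] by a factor exponential in $d$ once $r\ge\frac12\ln d+1$ (Theorem 3.6).

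The main construction places the centres deep in the cusps of an arithmetic group and twists them by homomorphisms of that group. The result is sparse but almost periodic, with period polynomial in $d$. Coverage of a large region can then be tested at $d^{O(d)}$ points, whatever the radius.

Several tools are borrowed. Choosing balls at random and patching the gaps is Rogers's method. Homomorphisms that count hyperplane crossings go back to Millson [16], and virtual retractions onto cusp groups appear in [4]. Our lower bound for coverings starts from the Delaunay decomposition, as in [9]. Theorem 3.6(a) applies Scott's reflection argument [19], in the quantitative spirit of [6, 13].

## 2 Preliminaries

**Model spaces.** After rescaling, we work in $\mathbb H^d$ with radius $r=\sqrt\kappa\epsilon$. Put $m=d-1$. The letter $C$ denotes absolute constants, and $o(1)$ refers to $d\to\infty$. Let $V(r)$ be the volume of a ball of radius $r$. The derivative $V'$ is proportional to $\sinh^m$, and the derivative of $\sinh^m\tanh$ lies between $m\sinh^m$ and $d\sinh^m$. Hence

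$$m\coth r\le \frac{V'(r)}{V(r)}\le d\coth r,\qquad \ln\frac{V(r)}{V(r')}\le d\Big(r-r'+\ln\frac r{r'}\Big)\quad(r'\le r).\tag{2.1}$$

Let $\langle u,w\rangle=-u_0w_0+\sum_{i=1}^du_iw_i$ and $q(u)=\langle u,u\rangle$. We use the model $\mathbb H^d=\{q=-1,\ x_0>0\}$, with isometry group $G$. Each $x\in\mathbb H^d$ defines a Euclidean norm by $|u|_x^2=q(u)+2\langle u,x\rangle^2$, and $|\langle u,w\rangle|\le|u|_x|w|_x$.

**Covering and packing densities.** An *invariant configuration* is a random locally finite set $\mathcal P\subset\mathbb H^d$ with $G$-invariant law. Its *density* is $\mathbb E\,\#(\mathcal P\cap B(x,r))=\iota V(r)$, where $\iota$ is its intensity. Let $\Theta(d,r)$ be the infimum of the density when the closed $r$-balls around $\mathcal P$ almost surely cover. Let $\Delta(d,r)$ be the supremum when the open $r$-balls are almost surely disjoint.

Invariance under a lattice $\Gamma\subset G$ is enough. Indeed, translate $\mathcal P$ by an independent Haar-random element of $G/\Gamma$. The result is invariant, and its density is the mean of $\mathbb E\,\#(\mathcal P\cap B(x,r))$ over $x\in\Gamma\backslash\mathbb H^d$. We denote such means by a bar.

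For example, lift a maximal $\eta$-separated set from a closed hyperbolic manifold of large injectivity radius. This gives an invariant $\eta$-separated, $\eta$-dense configuration, which we call an *$\eta$-net*. Its intensity lies between $1/V(\eta)$ and $1/V(\eta/2)$.

**Cusps.** The lattice $L=\mathbb Z^{d+1}$ is self-dual for $\langle\cdot,\cdot\rangle$. Let $\mathcal N$ be the set of primitive $v\in L$ with $q(v)=0$ and $v_0>0$. Given $v\in\mathcal N$, choose a real null vector $v^*$ with $\langle v,v^*\rangle=-1$. Identify the Euclidean space $E_v=v^\perp/\mathbb Rv$ with $\{v,v^*\}^\perp$. The formula

$$x=t^{-1}\big(v^*+z+\tfrac12(|z|^2+t^2)v\big),\qquad z\in E_v,\ t>0,$$

gives upper half-space coordinates. We write $t=t_v(x)$ and $s_v(x)=1/t_v(x)=-\langle v,x\rangle$, so that $|v|_x=\sqrt2\,s_v(x)$. The translation $z\mapsto z+a$ is the linear map

$$\tau^v_a(u)=u-\langle u,v\rangle a+\big(\langle u,a\rangle-\tfrac12q(a)\langle u,v\rangle\big)v .$$

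The lattice $\Lambda_v=(L\cap v^\perp)/\mathbb Zv\subset E_v$ is self-dual. Its nonzero vectors therefore have length at least 1. By Banaszczyk's transference theorem [2], its covering radius is at most $m/2$.

**The arithmetic group.** Set

$$T=d^5,\qquad p=6T,\qquad \Gamma=\{\gamma\in G\cap GL(L):\gamma\equiv I\bmod p\}.$$

This is a torsion-free lattice in $G$; see [17] for the standard facts on arithmetic groups.

The stabilizer of $v$ in $\Gamma$ is $\{\tau^v_a:a\in p\Lambda_v\}$. These maps lie in $\Gamma$ because $p$ is even. Conversely, an element of the stabilizer acts trivially on $\Lambda_v$ by Minkowski's lemma, so it is some $\tau_a^v$. Its action on $L\cap v^\perp$ then forces $a\in p\Lambda_v$.

Unfolding over the cusps gives a constant $\mu>0$ such that, for all $f\ge0$,

$$\overline{\sum_{v\in\mathcal N}f(s_v)}=\mu\int_0^\infty f(s)\,ms^{m-1}\,\mathrm ds.\tag{2.2}$$

By integrality, the vectors of $L$ with $|u|_x<1$ are null and mutually orthogonal, hence collinear. So the horoballs $\{s_v<1/\sqrt2\}$ are disjoint, and $\mu\le2^{m/2}$. Put
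$$\lambda(x)=\min\Big(1,\min_{u\in L\setminus0}|u|_x\Big).$$
For $a\le1$, the set $\{\lambda<a\}$ occupies a fraction at most $a^m$ of $\Gamma\backslash\mathbb H^d$.

Call $x$ *thick* if $t_v(x)\le d$ for all $v\in\mathcal N$. Thick points have $\lambda\ge1/d$. By Mahler's criterion, they form a compact set modulo $\Gamma$.

**Balls centred in a cusp.** The $r$-ball with centre $(z_0,be^r)$ is

$$\{(z,t):|z-z_0|^2\le(t-b)(be^{2r}-t)\}.\tag{2.3}$$

Let $W(\sigma)=(2/\sigma-1)_+^{m/2}$, and let $\omega_m$ be the volume of the Euclidean unit $m$-ball. Consider a point process on $\{t_v=be^r\}$ that is stationary in $z$, with intensity $\nu$. By (2.3), the expected number of its points within distance $r$ of $x$ is at most

$$\nu\,\omega_m(be^r)^m\,W(2b\,s_v(x)).\tag{2.4}$$

By (2.2),

$$\overline{\sum_vW(2b\,s_v)}=\frac{\mu m}{(2b)^{m}}\int_{-1}^1(1-u^2)^{m/2-1}\,\mathrm du\le\frac{2\sqrt{\pi m}\,\mu}{(2b)^{m}}.\tag{2.5}$$

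## 3 Covering and packing bounds in negative curvature

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $r>0$,*
$$\frac{d+1}{e^3}\le\Theta(d,r)\le Cd\ln d .$$

*Proof of the lower bound.* Since $\Theta\ge1$, we may assume $m\ge2$. Take an invariant covering of finite intensity $\iota$. Perturb its points independently and uniformly within a small distance. This increases $r$ arbitrarily little and puts the points in general position. The Delaunay tessellation [10] then consists of simplices of circumradius at most $r$.

For a simplex $S$ with vertices $c_0,\dots,c_d$, let $\alpha_i$ be the solid angle at $c_i$, with the full angle normalized to 1. Let each vertex spread the mass $\alpha_i$ uniformly over each incident simplex, so that it sends total mass 1. The expected transport is a diagonally invariant measure on $\mathbb H^d\times\mathbb H^d$. Since $G$ is unimodular, its two marginals agree; this is the mass transport principle [3]. Hence
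$$\iota=\mathbb E\Big[\sum_i\alpha_i/\mathrm{Vol}(S)\Big],$$
where $S$ is the simplex containing a fixed point. It suffices to bound $V(r)\sum_i\alpha_i/\mathrm{Vol}(S)$ from below for each $S$.

Fix $S$ and let $x$ be uniform in it. Put $\delta_i=\operatorname{dist}(x,c_i)$. Let $\rho_i$ be the length of the segment from $c_i$ through $x$ to the opposite facet. Define
$$U_i=V(\delta_i)/V(\rho_i),\qquad Z_i=V(r)/V(\rho_i).$$
Polar coordinates at $c_i$ show that $U_i$ is uniform on $[0,1]$ and independent of $Z_i$. They also give $\mathbb EZ_i=V(r)\alpha_i/\mathrm{Vol}(S)$.

Write $x=\sum a_ic_i$ and put $w_i=a_i\cosh\delta_i\ge0$. Pairing $x$ with itself and with the circumcentre gives
$$\sum_i w_i=1,\qquad \sum_i\frac{w_i}{\cosh\delta_i}\ge\frac1{\cosh r}.$$
Moreover $a_i=\sinh(\rho_i-\delta_i)/\sinh\rho_i$. So, by (2.1),
$$1-w_i=\frac{\cosh(\rho_i-\delta_i)\sinh\delta_i}{\sinh\rho_i}\ge\frac{\sinh\delta_i}{\sinh\rho_i}\ge U_i^{1/m}.$$

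The quantity $V(\delta)^{-1/m}$ is an increasing convex function of $1/\cosh\delta$. Indeed, its derivative in that variable is a positive multiple of $V^{-1-1/m}\sinh^{m-1}\delta\cosh^2\delta$. By (2.1), the logarithmic derivative of this expression in $\delta$ is at most $2\tanh\delta-2\coth\delta<0$. Jensen's inequality now gives
$$1\le\sum_iw_i\Big(\frac{V(r)}{V(\delta_i)}\Big)^{1/m}\le\sum_i\big(U_i^{-1/m}-1\big)Z_i^{1/m}.$$
Taking expectations yields $\sum_i\mathbb EZ_i^{1/m}\ge m-1$. By Jensen's inequality again,
$$\sum_i\mathbb EZ_i\ge(d+1)\Big(\frac{m-1}{m+2}\Big)^m\ge\frac{d+1}{e^3}.$$
The last step uses $\ln\frac{m+2}{m-1}\le3/\sqrt{(m+2)(m-1)}\le3/m$. □

The upper bound needs three lemmas. The first is Rogers's argument, which handles small radii.

**Lemma 3.2.** $\Theta(d,r)\le5d(2r+\ln4d)+1$.

*Proof.* Put $\eta=\min(r,1)/(2d)$ and $\theta=5d(2r+\ln4d)$. Take a Poisson process of intensity $\theta/V(r)$ and an independent $\eta$-net. Add to the Poisson process every net point at distance more than $r-\eta$ from it. The result is a covering, of density at most
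$$\theta+\frac{V(r)}{V(\eta/2)}\exp\Big(-\theta\,\frac{V(r-\eta)}{V(r)}\Big).$$
By (2.1), $V(r-\eta)/V(r)\ge e^{-3/2}>1/5$ and $V(r)/V(\eta/2)\le e^{\theta/5}$. □

The next lemma shows that the cusps are evenly distributed around every thick point, already at the polynomial scale $T$. Let $\overline W$ be the mean of $\sum_vW(s_v/T)$.

**Lemma 3.3.** *For all sufficiently large $d$ and every thick $x$,*
$$\sum_{v\in\mathcal N:\ s_v(x)\le3T/2}W\big(s_v(x)/T\big)\ge\overline W/3.$$
*Moreover $\mu\ge d^{-C}(4/d)^{d/2}$.*

*Proof.* For $0<y\le1$, put
$$F_y(x)=\sum_{v\in\mathcal N}\sum_{j\ge1}e^{-\pi y|jv|_x^2}.$$
By (2.2), $\overline{F_y}=\mu\,\zeta(m)(2\pi y)^{-m/2}(m/2)!$. Set $y_0=m/(4\pi T^2)$. We first prove that, uniformly over thick $x$,
$$F_y(x)=(1+o(1))\overline{F_y}\qquad\text{for }y\in\{y_0/2,\ y_0,\ 4y_0\}.\tag{3.1}$$

We use the circle method, with $n=d+1$ variables:
$$1+2F_y(x)=\int_0^1\sum_{u\in L}e^{2\pi i\alpha q(u)-\pi y|u|_x^2}\,\mathrm d\alpha .$$
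By Dirichlet's theorem, write $\alpha=a/c+\beta$ with $\gcd(a,c)=1$, $1\le c\le y^{-1/2}$ and $|\beta|\le\sqrt y/c$. This choice is made independently of $x$. Let $g(u)=e^{2\pi i\beta q(u)-\pi y|u|_x^2}$. Poisson summation for the pairing $\langle\cdot,\cdot\rangle$ turns the integrand into
$$c^{-n}\sum_{w\in L}S(w)\,\hat g(w/c),\qquad S(w)=\sum_{u\in L/cL}e^{2\pi i(aq(u)+\langle u,w\rangle)/c}.$$
The sum $S(w)$ is a product of $n$ quadratic Gauss sums, so $|S(w)|\le(2c)^{n/2}$. In a Lorentz frame with time axis $x$, the function $g$ is a product of one-dimensional Gaussians. It follows that $\hat g(0)$ does not depend on $x$, and that
$$|\hat g(\xi)|=(y^2+4\beta^2)^{-n/4}\exp\Big(-\frac{\pi y|\xi|_x^2}{y^2+4\beta^2}\Big).$$
Put $Y=y/\big(c^2(y^2+4\beta^2)\big)\ge1/5$. The terms with $w\ne0$ contribute at most
$$(4Y/y)^{n/4}\sum_{w\ne0}e^{-\pi Y|w|_x^2}\le(4Y/y)^{n/4}e^{-\pi Y\lambda^2/2}\sum_{w\in L}e^{-\pi|w|_x^2/10}.$$

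The points of $L$ in a $|\cdot|_x$-ball of radius $1/3$ are collinear, so there are at most $2/\lambda$ of them. A ball of radius $j\ge1$ is covered by $(7j)^n$ such balls. The last sum is therefore at most $(Cn)^{n/2}/\lambda$. Also $Y^{n/4}e^{-\pi Y\lambda^2/2}\le(n/\lambda^2)^{n/4}$. Hence there is a number $\Phi_y$ such that, for all $x$,
$$|F_y(x)-\Phi_y|\le(Cn^3/y)^{n/4}\lambda(x)^{-n/2-1}.$$
For large $d$, the mean of $\lambda^{-n/2-1}$ is at most $m/(m-n/2-1)\le3$. Our three values of $y$ satisfy $1/y\le Cd^9$. So at thick points,
$$|F_y(x)-\overline{F_y}|\le C^dd^{7d/2}.$$

Now consider the thick point $e_0=(1,0,\dots,0)$. To form a null vector with first coordinate $T$, choose $d-4$ further coordinates freely in $[-T/\sqrt d,T/\sqrt d]$ and complete them by Lagrange's four-square theorem. This gives
$$F_y(e_0)\ge e^{-2\pi yT^2}\big(2T/\sqrt d-1\big)^{d-4}\ge C^{-d}d^{9d/2}.\tag{3.2}$$
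The error is negligible compared with this, which proves (3.1). By Stirling's formula,
$$e^{m/2}\,\overline{F_{y_0}}=(1+o(1))\sqrt{\pi m}\,\mu T^m.\tag{3.3}$$
Combining (3.1), (3.3) and the first inequality of (3.2) gives the bound on $\mu$.

At a thick point, the terms of $F_{y_0}$ with $j\ge2$ total at most $(1+d\,y_0^{-1/2})F_{4y_0}$, since $j^2\ge4+(j-2)^2$. This is $o(\overline{F_{y_0}})$, because $\overline{F_{4y_0}}=2^{-m}\overline{F_{y_0}}$.

On $(0,3/2]$ we have $2/\sigma-1\ge e^{1-\sigma^2}$. Indeed, the logarithm of the ratio vanishes at 1, and its derivative has the sign of $(\sigma-1)(1+\sigma-\sigma^2)$. So for every $\sigma>0$,
$$W(\sigma)\mathbf 1_{\sigma\le3/2}\ge e^{m/2}\big(e^{-m\sigma^2/2}-e^{-9m/16}e^{-m\sigma^2/4}\big).$$
Sum this over $v\in\mathcal N$ with $\sigma=s_v(x)/T$. The first exponential sums to $(1+o(1))\overline{F_{y_0}}$. The subtracted term sums to at most $e^{-9m/16}F_{y_0/2}(x)$, which is $o(\overline{F_{y_0}})$ because $e^{-9m/16}2^{m/2}\to0$. By (3.3) and (2.5), the total is at least $(\frac12-o(1))\overline W$. □

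The last lemma extends the translations of one cusp to a homomorphism on all of $\Gamma$, with control at every other cusp.

**Lemma 3.4.** *For each $v\in\mathcal N$ there is a homomorphism $\varphi_v:\Gamma\to E_v$ such that $\varphi_v(\tau^v_a)=a$ for $a\in p\Lambda_v$, and*
$$|\varphi_v(\tau^u_a)|\le3\sqrt m\,|a|\qquad\text{for all }u\in\mathcal N,\ a\in p\Lambda_u .$$

*Proof.* Fix $w\in L$ with $0<q(w)<p^2/4$. The set $\mathcal S=\{w'\in w+pL:q(w')=q(w)\}$ is $\Gamma$-invariant. Define
$$h(x,x')=\tfrac12\sum_{w'\in\mathcal S}\big(\operatorname{sgn}\langle w',x'\rangle-\operatorname{sgn}\langle w',x\rangle\big).$$
A nonzero term has $|w'|_{x''}^2=q(w)$ for some $x''$ on the segment $[x,x']$, so the sum is finite. The function $h$ is $\Gamma$-invariant and satisfies $h(x,x'')=h(x,x')+h(x',x'')$. Hence $h_w(\gamma)=h(x,\gamma x)$ is a homomorphism that does not depend on $x$.

We evaluate $h_w(\tau^u_a)$ at a point with $t_u>\sqrt{q(w)}$. If $\langle w',u\rangle\ne0$, the hyperplane $w'^\perp$ is a hemisphere of radius $\sqrt{q(w)}/|\langle w',u\rangle|\le\sqrt{q(w)}$. It contributes nothing.

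The images in $\Lambda_u$ of two elements of $\mathcal S\cap u^\perp$ differ by a vector of $p\Lambda_u$ shorter than $p$, so they coincide. Thus $\mathcal S\cap u^\perp$ is either empty or of the form $w'+p\mathbb Zu$. In the second case, let $\bar w'\in\Lambda_u$ be the common image. The hyperplanes are then $\{\bar w'\cdot z\in c+p\mathbb Z\}$ for some $c$. Therefore
$$h_w(\tau^u_a)=0\quad\text{or}\quad h_w(\tau^u_a)=\bar w'\cdot a/p,\qquad |\bar w'|=\sqrt{q(w)}.$$
If $u=v$ and $w\perp v$, the second case holds with $\bar w'=\bar w$.

Let $K=m^{3/2}$, and identify $E_v$ with $\mathbb R^m$ by an orthonormal basis $(f_i)$. Choose $w_i\in L\cap v^\perp$ with $|\bar w_i-Kf_i|\le m/2$. Then $0<|\bar w_i|\le3K/2<p/2$. The matrix $A$ with rows $\bar w_i$ satisfies $\|A-KI\|\le K/2$, so $\|A^{-1}\|\le2/K$. The homomorphism $\varphi_v=pA^{-1}(h_{w_1},\dots,h_{w_m})$ has both required properties. □

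*Proof of the upper bound in Theorem 3.1.* By Lemma 3.2 we may assume $e^r\ge d^{20}$.

*Step 1: reserve balls.* Fix $b>0$ and put $t_j=2^jb$ for $j\ge0$. For each $v\in\mathcal N$ and each $j$, tile $E_v$ by a grid of cubes $Q$ of side $t_je^r/(2\sqrt m)$. Rotate and shift these grids uniformly and independently. Call the sets $Q\times[t_j,2t_j]$ *boxes*.

Let $z_Q$ be the centre of $Q$. By (2.3), the box over $Q$ lies in the $r$-ball with centre $(z_Q,t_je^r/2)$, which we call its *reserve ball*. By (2.4) and (2.5), all the reserve balls of level $j$ together have density at most
$$2\sqrt{\pi m}\;m^{m/2}\omega_m\,\mu\,t_j^{-m}\le(C/t_j)^m.\tag{3.4}$$

The thick set is compact modulo $\Gamma$. So if $b=b(d)$ is small enough, the boxes cover $\mathbb H^d$. Summing (3.4) then bounds $\Theta(d,r)$ independently of $r$. This settles any bounded range of dimensions. From now on $d$ is large, and we set
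$$b=\frac1{2T},\qquad \ell=be^r,\qquad\eta=d^{-2},\qquad\theta=120\,d\ln d .$$

*Step 2: the main configuration.* Choose one $v$ in each $\Gamma$-orbit of $\mathcal N$. For these representatives, take independent Poisson processes $\Pi_v$ on $\{t_v=\ell\}$, of intensity $\theta/(\omega_m\ell^m\overline W)$ in the coordinate $z$. Define
$$\Pi_{\gamma v}=\gamma\,\tau^v_{-\varphi_v(\gamma)}\Pi_v\quad(\gamma\in\Gamma),\qquad \Pi=\bigcup_{u\in\mathcal N}\Pi_u .$$
This is well defined, because $\gamma\tau^v_{-\varphi_v(\gamma)}$ is unchanged when $\gamma$ is replaced by $\gamma\tau_a^v$ with $a\in p\Lambda_v$.

For $g\in\Gamma$, the set $g\Pi$ arises by the same construction from the processes $\tau^v_{\varphi_v(g)}\Pi_v$. So the law of $\Pi$ is $\Gamma$-invariant. Each $\Pi_u$ is Poisson with the stated intensity. By (2.4), the density of $\Pi$ is at most $\theta$. In particular, $\Pi$ is almost surely locally finite.

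The key property of $\Pi$ is that, for all $x\in\mathbb H^d$, $u\in\mathcal N$ and $a\in p\Lambda_u$,
$$\operatorname{dist}(\tau^u_ax,\Pi)\le\operatorname{dist}(x,\Pi)+3\sqrt m\,|a|/\ell.\tag{3.5}$$
To see this, let $g=\tau^u_a$ and take $c=\gamma\tau^v_{-\varphi_v(\gamma)}c_0\in\Pi$, where $c_0\in\Pi_v$. The point $c'=g\gamma\tau^v_{-\varphi_v(g\gamma)}c_0$ also lies in $\Pi$, and
$$\operatorname{dist}(gc,c')=\operatorname{dist}\big(c_0,\tau^v_{-\varphi_v(g)}c_0\big)\le|\varphi_v(g)|/\ell.$$
Lemma 3.4 now gives (3.5).

*Step 3: covering one thick point.* Let $x$ be thick, and consider the $v\in\mathcal N$ with $s_v(x)\le3T/2$. They satisfy $|v|_x<p/2$, so they are distinct modulo $p$. They therefore lie in distinct $\Gamma$-orbits, and their processes $\Pi_v$ are independent.

For each such $v$, the height $t=t_v(x)$ lies in $[4b/3,d]$. Hence
$$(t-be^\eta)(be^{2r-\eta}-t)\ge(1-8\eta)\,\ell^2(t/b-1).$$
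Apply (2.3) with radius $r-\eta$, and note that $(1-8\eta)^{m/2}\ge3/4$. The expected number of points of $\Pi_v$ within $r-\eta$ of $x$ is then at least $\frac34\theta\,W(s_v(x)/T)/\overline W$. By Lemma 3.3,
$$\mathbb P\big(\operatorname{dist}(x,\Pi)>r-\eta\big)\le e^{-\theta/4}=d^{-30d}.\tag{3.6}$$

*Step 4: covering the thick points of a box.* Take the grids independent of $\Pi$, and condition on them. Call a box *low* if $2t_j<d$, and *high* otherwise. Fix a low box $Q\times[t_j,2t_j]$ at a cusp $u$.

Put $D=\eta\ell/(12\sqrt m)$, so that $D\ge pm$. The diameter of $Q$ is at most $dT\ell/2$. We can therefore split $Q$ into at most $d^{9d}$ cubes $Q'$ of diameter at most $D$.

The lattice $p\Lambda_u$ has a fundamental domain $\Omega$ inside a ball of radius $pm/2$. Since $pm/(b\eta)\le12d^{13}$, we can split $\Omega\times[t_j,2t_j]$ into at most $d^{14d}$ pieces of hyperbolic diameter at most $\eta/2$.

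Classify the thick points of the box by their cube $Q'$ and by the piece containing their reduction modulo $p\Lambda_u$. Choose one test point in each nonempty class. There are at most $d^{23d}$ test points.

Let $x$ be a thick point of the box, with test point $x'$. Then $\operatorname{dist}(x,\tau^u_ax')\le\eta/2$ for some $a\in p\Lambda_u$ with $|a|\le D+pm\le2D$. By (3.5),
$$\operatorname{dist}(x,\Pi)\le\operatorname{dist}(x',\Pi)+\eta.$$
So by (3.6), the probability that the box contains a thick point farther than $r$ from $\Pi$ is at most $d^{-7d}$.

*Step 5: patching.* To the $r$-balls around $\Pi$, add the reserve balls of all high boxes. Add also the reserve ball of each low box that contains a thick point farther than $r$ from $\Pi$.

Every non-thick point lies in a high box, and every thick point lies in some box by Lemma 3.3. So the result is a covering, and its law is $\Gamma$-invariant. By (3.4), its density is at most
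$$\theta+2(2C/d)^m+2(2CT)^md^{-7d}\le120\,d\ln d+2 .\qquad\square$$

The theorem bounds the covering numbers of an arbitrary data domain. Let $N(A,\epsilon)$ be the least number of closed $\epsilon$-balls of $M^d_\kappa$ that cover $A$. Let $A^{+\epsilon}$ be the closed $\epsilon$-neighbourhood of $A$.

**Corollary 3.5.** *For all $d\ge2$, all $\kappa,\epsilon>0$ and every bounded $A\subset M^d_\kappa$,*
$$N(A,\epsilon)\le Cd\ln d\;\frac{\mathrm{Vol}(A^{+\epsilon})}{\mathrm{Vol}(B_\epsilon)}.$$

*Proof.* Take an invariant covering from Theorem 3.1. Its balls with centres in $A^{+\epsilon}$ cover $A$, and their expected number is at most the right-hand side. □

For finite sets with all distances greater than $2\epsilon$, the volume ratio equals $N(A,\epsilon)$. So at every curvature the bound is sharp up to the factor $Cd\ln d$.

We turn to packings.

**Theorem 3.6.**

*(a) For every $d\ge2$ there is $c_d>0$ such that $\Delta(d,r)\ge c_d$ for all $r>0$.*

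*(b) For all sufficiently large $d$ and all $r>0$, $\Delta(d,r)\ge d^{-d/2}e^{-r}$.*

*Proof.* If $r\le1$, a $2r$-net has density at least $V(r)/V(2r)\ge(2e)^{-d}$, which suffices for both parts. Assume $r\ge1$.

(a) We use the following consequence of the virtual specialness of standard arithmetic lattices [4, 14, 15]. There is a torsion-free cocompact lattice $\Gamma_0\subset G$ that embeds in a finitely generated right-angled Coxeter group $\mathsf W$ and preserves, with finitely many orbits, a convex set $X$ of vertices of its Cayley graph. That graph is a median graph.

After conjugation we may assume $1\in X$. Let $\phi:X\to\mathbb H^d$ be an equivariant quasi-isometry, and put $o=\phi(1)$. Choose $c$ so that $\phi(X)$ is $c$-dense. By the Morse lemma, we may also require that the image of each geodesic of $X$ stay within $c$ of the segment joining its endpoints. None of these choices depends on $r$.

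Let $Y=\phi^{-1}(B(o,r+c))$. Let $K$ be the intersection of the half-spaces of the Cayley graph that contain $Y$. It is convex, and we claim that $|K|\le C_de^{mr}$.

Let $k$ be the number of generators of $\mathsf W$, and let $x\in K$. For each of the $k$ walls adjacent to $x$, there is a point $y_j\in Y$ on the same side as $x$. Put $z_1=y_1$, and let $z_j$ be the median of $x,z_{j-1},y_j$. Then $z_j$ is on the side of $x$ for the first $j$ walls, so $z_k=x$. Also $z_j$ lies on a geodesic from $z_{j-1}$ to $y_j$. Since $X$ and hyperbolic balls are convex, induction gives $z_j\in X$ and $\phi(z_j)\in B(o,r+jc)$. Thus $K\subset\phi^{-1}(B(o,r+kc))$, which proves the claim.

Let each generator $s$ act on $K$ by $x\cdot s=xs$ if $xs\in K$, and by $x\cdot s=x$ otherwise. This is an involution. Commuting generators give commuting involutions, because a convex set meets a square in the empty set, a vertex, an edge or the whole square. So $\mathsf W$ acts on $K$ on the right. By convexity, $1\cdot x=x$ for every $x\in K$.

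The subgroup $H=\{h\in\Gamma_0:1\cdot h=1\}$ has index at most $|K|$ in $\Gamma_0$. If $h\in H$ and both $x$ and $hx$ lie in $K$, then $hx=1\cdot(hx)=1\cdot x=x$, so $h=1$.

Suppose that $B(o,r)$ meets $B(h^{-1}o,r)$ for some $h\in H$. Choose $x\in X$ with $\phi(x)$ within $c$ of a common point. Then $x,hx\in Y$, so $h=1$. The orbit $Ho$ is therefore a packing, of density at least
$$\frac{V(r)}{|K|\,\mathrm{Vol}(\Gamma_0\backslash\mathbb H^d)}\ge c_d.$$

(b) Use the notation of Section 2 in dimension $d+1$, and let $\mu'$ be the corresponding constant in (2.2). Replace $\mathcal N$ by a Haar-random translate. The horoballs $\{s_v<1/\sqrt2\}$ remain disjoint. We intersect them with $\mathbb H^d=\{x_{d+1}=0\}$.

Almost surely each $v$ has the form $(|h|c,h)$ with $c\in\mathbb H^d$ and $h\ne0$. On $\mathbb H^d$ we have $s_v(x)=|h|\cosh\operatorname{dist}(x,c)$. Hence the points $c$ with
$$|h|\le h_0:=\frac1{\sqrt2\cosh r}$$
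are the centres of an invariant packing by $r$-balls.

Let $A_d$ be the area of $S^d$, and let $\vec v\in\mathbb R^{d+1}$ be the spatial part of $v$. By (2.2) and rotation invariance, the intensity measure of the vectors $v$ is
$$\frac{\mu'd}{A_d}\,\frac{\mathrm d\vec v}{|\vec v|}=\frac{\mu'd}{A_d}\,|h|^{d-1}\,\mathrm dh\;\mathrm{dVol}(c).$$
So the centres have intensity $2\mu'h_0^d/A_d$. By (2.1), $V(r)\ge A_{d-1}\sinh^dr/(d\cosh r)$. Also $A_d\le\pi A_{d-1}$. Using Lemma 3.3 for $\mu'$, we obtain
$$\Delta(d,r)\ge\frac{2\mu'}{\pi d}\,2^{-d/2}\,\frac{\tanh^dr}{\cosh r}\ge d^{-C}\Big(\frac{2\tanh^21}{d}\Big)^{d/2}e^{-r}.$$
Since $2\tanh^21>1$, the claim follows for large $d$. □

## 4 Conclusions and future work

Curvature and dimension combine in the volume growth that drives the generalization bounds of [1]. Their effects on density are different. The optimal invariant covering density grows linearly in $d$, up to a logarithm, at every curvature. The optimal packing density tends to zero with $d$, but stays bounded below when only the curvature grows.

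Our coverings are random and have unbounded multiplicity. We do not know whether periodic coverings can achieve density $O(d\ln d)$ at every radius. For packings, we have not estimated $c_d$. It remains open whether $\inf_r\Delta(d,r)\ge c^d$ for some absolute constant $c>0$.
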